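# Blind Source Separation—Admissibility and Efficiency by Averaging One Source at a Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— An elementary proof is given of the Amari–Cardoso theorem on estimating functions for blind source separation. The sources are centered and normalized, have finite variance and finite Fisher information for location and scale, and range separately over nonparametric classes of densities. Estimating functions are compared by their asymptotic (sandwich) covariances at a given source distribution, where their mean Jacobians are assumed nonsingular. Three statements are proved.**

1) **All the unbiased functions of finite variance are given by one explicit formula.**
2) **Every estimating function is the orthogonal sum of an admissible part and an ancillary part. Discarding the ancillary part never increases the covariance at the given distribution.**
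3) **The efficient score has the least covariance, provided that at most one source is Gaussian and the normalization fixes the scales to first order.**

**The key observation is that averaging over one source preserves unbiasedness. No theorem of information geometry or of semiparametric statistics is used.**

***Index Terms*— Admissibility, blind source separation, estimating function, Fisher efficiency, Rao–Blackwell argument.**

## I. Introduction

MANY separation methods since that of Jutten and Hérault [11] have worked by setting nonlinear correlations of the outputs to zero. Amari and Cardoso [1] showed that correlations of the type $g(y_i)y_j$ suffice, and they identified the best choice of $g$. The present paper gives a simpler proof of their theorem.

The setting is the following. We observe independent copies of

$$\boldsymbol{x}=A\boldsymbol{s}$$

where $A$ is an unknown invertible $m\times m$ matrix, $m\ge 2$, and $\boldsymbol{s}$ has independent components with an unknown joint density $r$. An estimating function $F(\boldsymbol{x},W)$ has $m^2$ entries whose means vanish at $W=A^{-1}$ for every $r$. A root $\hat W$ of

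$$\sum_{t=1}^n F\{\boldsymbol{x}(t),W\}=0 \tag{1.1}$$

gives the outputs $\boldsymbol{y}=\hat W\boldsymbol{x}$.

The proof in [1] projects the score away from the nuisance tangent space. To pass from this calculation to the set of all estimating functions, it appeals to the fiber bundle theory of Amari and Kawanabe [2] and to their result that the model has no information $m$-curvature. Chen and Bickel [5] later obtained the efficient score by the tangent space method of Bickel *et al.* [3], and took the lower bound from the convolution theorem. Their aim was to construct an adaptive estimator.

We use instead the fact that the density of one source can be replaced without leaving the model. Under the assumptions of Section II, it leads to the following results.

1) The unbiased functions of finite variance are the sums of terms that each contain one source constraint as a factor (Theorem 1). This is an explicit form of the space studied in [1, Th. 2].
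2) At a given $r$, a finite product of averaging operators extracts the ancillary part of an estimating function. The remaining part is admissible and has the same mean Jacobian at $r$. When this Jacobian is nonsingular, the admissible part has no larger covariance there (Theorem 2). This is [1, Th. 4], and the proof needs neither the nuisance tangent space nor the efficient score.
3) The efficient score, the covariance bound, and the case of equality follow from 1) by a finite-dimensional regression (Theorem 3). The bound is attained when the efficient information is nonsingular. This covers [1, Ths. 1 and 3, (5.5), (5.8)].

The stability theorem for learning rules in [1] is a separate result with a direct proof, and we do not revisit it.

Several ingredients are classical. Theorem 1 is a version, for nonidentical factors, of Hoeffding's description of the symmetric unbiased estimators of zero under moment constraints [10]. Lei and Wooldridge [12] review the duality behind such results, including the general form due to Rüschendorf. Coordinatewise projections come from Hoeffding [9] and Efron and Stein [6]. Lemma 1 is the standard comparison in Godambe's theory [8], and Small and McLeish [13] developed Rao–Blackwell projections of estimating functions. The regression that defines the efficient score is the one in [1]. What we add is the use of Lemma 2 and the product (5.5) in place of the geometrical theory. Each ingredient is proved below in the form needed.

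## II. Blind Source Separation as a Product Model

Following [1], we impose on each source the constraints

$$E[s_i]=0,\qquad E[k(s_i)]=0. \tag{2.1}$$

Here $k$ is a fixed function, such as $k(t)=t^2-1$, that is not a multiple of $t$. Functions that agree Lebesgue almost everywhere are identified.

A *test function* is a smooth function on the line with compact support. Let $N$ be the space of test functions $h$ such that

$$\int t\,h(t)\,dt=\int k(t)h(t)\,dt=0.$$

The model $\mathcal R$ consists of all the products

$$r(\boldsymbol{s})=\prod_{i=1}^m r_i(s_i),\qquad r_i\in\mathcal R_i$$

where the classes $\mathcal R_i$ satisfy two assumptions.

* **A1)** Each $r_i\in\mathcal R_i$ is a locally absolutely continuous density satisfying (2.1). With $\varphi_i=r_i'/r_i$ (and $\varphi_i=0$ where $r_i=0$), the functions $t$, $k(t)$, $\varphi_i(t)$, and $t\varphi_i(t)$ belong to $L^2(r_i)$.
* **A2)** $\mathcal R_i$ contains an everywhere positive density $\rho_i$. After normalization, it also contains every positive function $\rho_i+h$ with $h\in N$.

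Assumption A1) makes the scores square integrable, and A2) says that the shapes of the densities are unknown. The *full class* of all densities satisfying A1) satisfies A2) as soon as it has a positive member, which is the case for $k(t)=t^2-1$.

The functions $r_i$ and $tr_i$ are integrable and have integrable derivatives. These derivatives therefore integrate to zero, so that

$$E[\varphi_i(s_i)]=0,\qquad E[s_i\varphi_i(s_i)]=-1. \tag{2.2}$$

The density of $\boldsymbol{x}$ is $|\det W|\,r(W\boldsymbol{x})$. We use the relative coordinate $\Delta$ of [1], [4], in which a neighbor of $W$ is written $(I+\Delta)W$. The derivative of the log density with respect to $\Delta_{ij}$ at $\Delta=0$ is the score

$$S_{ij}=\varphi_i(s_i)s_j+\delta_{ij}. \tag{2.3}$$

## III. Estimating Functions and Their Covariances

### A. Unbiased Functions

Put

$$\mathcal L=\bigcap_{r\in\mathcal R}L^2(r),\qquad \mathcal Z=\{f\in\mathcal L: E_r[f]=0\text{ for all }r\in\mathcal R\}.$$

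Members of $\mathcal L$ are locally integrable because the $\rho_i$ are positive and continuous.

For a fixed $W$, write $f(\boldsymbol{s})=F(W^{-1}\boldsymbol{s},W)$. The conditions of zero mean and finite variance [1, (3.10), (3.12)] say exactly that the entries of $f$ belong to $\mathcal Z$. We call such an $f$ an *estimating function*. It may depend on $W$, and every construction below is applied at each $W$.

### B. Comparison of Covariances

Fix $r\in\mathcal R$. From now on, $E$ and orthogonality refer to $r$, and matrices of functions are listed as column vectors of length $m^2$. Define

$$K(f)=-E[fS^T],\qquad V(f)=K(f)^{-1}E[ff^T]K(f)^{-T}. \tag{3.1}$$

We call $f$ *nonsingular at $r$* when $K(f)$ is invertible.

Differentiating the zero-mean condition under the integral sign shows that $K(f)$ is the mean Jacobian $E[\partial F/\partial\Delta]$. Thus $V(f)/n$ is the asymptotic covariance [1, (3.14)] associated with (1.1). As in [1], this matrix is the criterion of comparison. Section VI-A gives conditions for the Jacobian identity and checks that our construction preserves them.

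*Lemma 1:* Let $f=a+b$ in $L^2(r)$, where the entries of $b$ are orthogonal to those of $a$ and $S$. Then $K(a)=K(f)$. If this matrix $K$ is invertible, then

$$V(f)=V(a)+K^{-1}E[bb^T]K^{-T}. \tag{3.2}$$

Hence $V(f)\ge V(a)$ in the positive semidefinite order, with equality if and only if $b=0$ almost surely.

*Proof:* We have $E[bS^T]=0$ and $E[ff^T]=E[aa^T]+E[bb^T]$. Substitute these in (3.1). ∎

## IV. Averaging Over One Source

Put $\sigma_j^2=E[s_j^2]$, and define

$$M_jf=\int f(\boldsymbol{s})\,r_j(s_j)\,ds_j,\qquad L_jf=\frac{s_j}{\sigma_j^2}\,M_j(s_jf). \tag{4.1}$$

With the other sources held fixed, $M_j$ takes the mean over $s_j$, and $L_j$ takes the linear regression on $s_j$. Both are orthogonal projections in $L^2(r)$.

All these operators commute. For different indices this is Fubini's theorem, and for equal indices $E[s_j]=0$ gives $M_jL_j=L_jM_j=0$.

Although the operators are built from the single distribution $r$, they preserve unbiasedness over the whole model.

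*Lemma 2:* The operators $M_j$ and $L_j$ map $\mathcal L$ into $\mathcal L$ and $\mathcal Z$ into $\mathcal Z$.

*Proof:* Let $\tilde r\in\mathcal R$, and let $\bar r\in\mathcal R$ be obtained from $\tilde r$ by replacing its $j$th factor with $r_j$. For $g\in L^1(\bar r)$,

$$E_{\tilde r}[M_jg]=E_{\bar r}[g]. \tag{4.2}$$

Let $f\in\mathcal L$. By the Cauchy–Schwarz inequality, both $(M_jf)^2$ and $\{M_j(s_jf)\}^2/\sigma_j^2$ are at most $M_j(f^2)$. Taking $g=f^2$ in (4.2) shows that $M_jf$ and $M_j(s_jf)$ belong to $L^2(\tilde r)$.

Thus $L_jf$ is $s_j$ times a square integrable function of the other sources. It therefore has finite variance and zero mean under $\tilde r$. Finally, if $f\in\mathcal Z$, taking $g=f$ in (4.2) gives $E_{\tilde r}[M_jf]=0$. ∎

## V. Admissible and Efficient Estimating Functions

### A. The Form of an Unbiased Function

Consider a function

$$f=\sum_{j=1}^m\{s_j\,p_j+k(s_j)\,q_j\} \tag{5.1}$$

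where the coefficients $p_j$ and $q_j$ are functions of the sources other than $s_j$. If the coefficients belong to $\mathcal L$, then $f\in\mathcal Z$ by independence and (2.1).

To prove the converse, let $f\in\mathcal Z$ and $h_1,\dots,h_m\in N$. For large $c$, A2) shows that

$$h_j=(c\rho_j+h_j)-c\rho_j$$

is a difference of multiples of two members of $\mathcal R_j$. Expanding the product into $2^m$ terms, we obtain

$$\int f(\boldsymbol{s})\prod_j h_j(s_j)\,d\boldsymbol{s}=0. \tag{5.2}$$

Since $t$ and $k(t)$ are linearly independent, there are test functions $u,v$ with $\int tu=\int kv=1$ and $\int ku=\int tv=0$. For an arbitrary test function $h$, the function

$$h^*=h-u\int th-v\int kh$$

belongs to $N$. The transpose of $h\mapsto h^*$, acting in the variable $s_j$, is

$$Q_jf=f-s_j\int f\,u(s_j)\,ds_j-k(s_j)\int f\,v(s_j)\,ds_j.$$

Hence, for arbitrary test functions $h_1,\dots,h_m$, Fubini's theorem and (5.2) give

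$$\int (Q_m\cdots Q_1f)\prod_jh_j(s_j)\,d\boldsymbol{s}=\int f\prod_jh_j^*(s_j)\,d\boldsymbol{s}=0.$$

Therefore $Q_m\cdots Q_1f=0$ almost everywhere. Telescoping yields

$$f=\sum_{j=1}^m(I-Q_j)\,Q_{j-1}\cdots Q_1f$$

which has the form (5.1).

It remains to check the coefficients. Both $|u|$ and $|v|$ are bounded by multiples of $\rho_j$. By Lemma 2, applied with $\prod\rho_i$ in place of $r$, the two integrals in $Q_j$ send $\mathcal L$ into $\mathcal L$. Hence so does $Q_j$, and all the coefficients belong to $\mathcal L$. We have proved the first result.

*Theorem 1:* Under A1) and A2), a function belongs to $\mathcal Z$ if and only if it has the form (5.1) with coefficients in $\mathcal L$.

In particular, suppose that $f\in\mathcal Z$ depends on $s_i$ alone. Averaging (5.1) over the other sources gives

$$f=c\,s_i+d\,k(s_i) \tag{5.3}$$

with constants $c$ and $d$.

### B. The Admissible Part

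Following [1, (1.4), (4.18)], we call a function *admissible* when it has the form

$$\sum_{i\ne j}g_{ij}(s_i)\,s_j+\sum_i\{c_is_i+d_ik(s_i)\} \tag{5.4}$$

with every term in $\mathcal L$. Put

$$\Pi_{ii}=\prod_{l\ne i}M_l,\qquad \Pi_{ij}=L_j\prod_{l\ne i,j}M_l\quad(i\ne j).$$

These are commuting orthogonal projections in $L^2(r)$. The range of $\Pi_{ii}$ consists of the functions of $s_i$, and that of $\Pi_{ij}$, $i\neq j$, consists of the functions $g(s_i)s_j$. Thus every term of (5.4), and every score (2.3), lies in one of these ranges.

For $f\in\mathcal Z$, define

$$b=\prod_{i,j}(I-\Pi_{ij})\,f,\qquad a=f-b. \tag{5.5}$$

Since the factors commute, $\Pi_{ij}b=0$ for all $i,j$. Hence $b$ is orthogonal to all the ranges.

Next, order the factors in any way and telescope. This gives

$$a=\sum_{i,j}\Pi_{ij}f_{ij}$$

where $f_{ij}$ is the result of applying to $f$ the factors that precede $I-\Pi_{ij}$. By Lemma 2, every summand belongs to $\mathcal Z$. A summand with $i\ne j$ has the form $g(s_i)s_j$. A summand with $i=j$ depends on $s_i$ alone, so it has the form (5.3). Thus $a$ is admissible.

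Applying this entry by entry and using Lemma 1, we obtain the main theorem.

*Theorem 2:* Assume A1) and A2), and let $r\in\mathcal R$. Formula (5.5) splits every estimating function $f$ into two estimating functions $a$ and $b$ with the following properties.

1) The entries of $a$ are admissible.
2) The entries of $b$ are ancillary at $r$: they are orthogonal to all admissible functions, all scores, and all square integrable functions of a single source. In particular, $a$ is the orthogonal projection of $f$ on the admissible space.
3) If $f$ is nonsingular at $r$, so is $a$, and $V(a)\le V(f)$ at $r$. Equality holds if and only if $f=a$ almost surely.

The operators in (5.5) do not involve $W$. Therefore, one construction gives the improvement for every mixing matrix.

### C. The Efficient Estimating Function

A deviation $r_i(1+\varepsilon\alpha)$ preserves the total mass and (2.1) exactly when $\alpha$ is orthogonal to $1$, $t$, and $k(t)$ in $L^2(r_i)$. Its score is $\alpha(s_i)$. As in [1], these functions are the *nuisance scores*, and the *efficient score* is the component of $S$ orthogonal to their span.

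Every function of the form (5.1) with coefficients in $L^2(r)$ is orthogonal to every nuisance score. To see this, multiply its $j$th term by $\alpha(s_i)$ and integrate over $s_j$ first. The result is zero by (2.1) when $j\ne i$, and by the conditions on $\alpha$ when $j=i$.

Now define

$$U_{ij}=\varphi_i(s_i)s_j\quad(i\ne j),\qquad U_{ii}=c_is_i+d_ik(s_i) \tag{5.6}$$

where $U_{ii}$ is the least-squares regression of $S_{ii}$ on $s_i$ and $k(s_i)$. The entries of $U$ have the form (5.1), so they are orthogonal to the nuisance scores. The entries of $S-U$ are themselves nuisance scores, by (2.2) and the normal equations. Hence $U$ is the efficient score, and

$$E[gS^T]=E[gU^T] \tag{5.7}$$

for every $g$ orthogonal to the nuisance scores. This applies to $g=U$ and, by Theorem 1, to every estimating function.

Put $G=E[UU^T]$. By (5.7), $K(U)=-G$. Therefore, if $G$ and a constant matrix $C$ are invertible,

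$$V(CU)=G^{-1}.$$

Let $f$ be an estimating function that is nonsingular at $r$. Since $K=K(f)=-E[fU^T]$ is invertible, the entries of $U$ are linearly independent, and $G$ is invertible. Write

$$f=CU+e,\qquad C=-KG^{-1}. \tag{5.8}$$

Then $E[eU^T]=0$. Like $f$ and $U$, the residual $e$ is orthogonal to the nuisance scores, so (5.7) gives $E[eS^T]=0$. Lemma 1 now yields the last result.

*Theorem 3:* Assume A1) and A2), and let $r\in\mathcal R$. The efficient score at $r$ is (5.6). Every estimating function $f$ that is nonsingular at $r$ has the decomposition (5.8), with $e$ orthogonal to the efficient and nuisance scores, and

$$V(f)=G^{-1}+K^{-1}E[ee^T]K^{-T}\ \ge\ G^{-1}. \tag{5.9}$$

Equality holds if and only if $f=CU$ almost surely. Whenever $G$ is invertible, $V(U)=G^{-1}$, so that $U$ is Fisher efficient at $r$.

The function $U$ stays unbiased when the sources are misspecified. By (2.1) and independence, it has zero mean and finite variance under every $\tilde r\in\mathcal R$ for which $\varphi_i\in L^2(\tilde r_i)$ for all $i$. This restriction is just the finite variance condition [1, (3.12)]. It holds throughout $\mathcal R$ if, for example, the $\varphi_i$ grow at most linearly.

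In [1, (5.2)], the functions $g_{ij}$ of (5.4) are taken from the span of the logarithmic derivatives of source densities. The covariance comparison also holds for that space. Indeed, let $T$ be any closed subspace of $L^2(r)$ that contains the entries of $U$ and is generated by functions (5.4) with terms in $L^2(r)$. The residual of $f$ after projection on $T$ is orthogonal to $U$ and to the nuisance scores. By (5.7) it is orthogonal to $S$, and Lemma 1 applies.

## VI. Discussion of the Assumptions

The proofs are complete. This section examines the conditions under which the theorems are applied.

### A. The Mean Jacobian

Write $F(\boldsymbol{x},W)=f_W(W\boldsymbol{x})$, and suppose that $f_W(\boldsymbol{s})$ is continuously differentiable in $(\boldsymbol{s},W)$. Suppose also that $f_W$ and its first derivatives are bounded, locally uniformly in $W$, by a multiple of $\prod_lw_l(s_l)$, where $w_l\in L^2(r_l)$ is continuous and $w_l(t)\ge1+|t|$.

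Then $\partial F/\partial\Delta_{ij}$ is the sum of $s_j\partial_if$ and a derivative of $f_W$ with respect to $W$. The second term has zero mean because $E[f_W]=0$ for all $W$. For the first, we have

$$\partial_i(s_jf\,r)=(s_j\partial_if+fS_{ij})\,r.$$

Both $s_jfr$ and the right side are integrable, so the right side integrates to zero. This proves $E[\partial F/\partial\Delta]=K(f)$.

By dominated convergence, $M_j$ and $L_j$ preserve these smoothness conditions. Hence $K(a)$ is also the mean Jacobian of the admissible part.

### B. Gaussian Sources and Invertibility of $G$

In [1], at most one source is Gaussian. In the full class, this restriction changes neither $\mathcal L$ nor $\mathcal Z$. Indeed, a Gaussian density $\gamma$ in the class is the mean of the non-Gaussian densities $\gamma\pm h$, where $h\in N$ is small and nonzero and $\int h=0$. The restriction matters for the invertibility of $G$, through a classical inequality (see, e.g., [7, Sec. 7]).

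*Lemma 3:* Suppose that at most one source is Gaussian and that $E[k(s_i)S_{ii}]\ne0$ for all $i$. Then $G$ is invertible.

*Proof:* Each $U_{ij}$ is a product of centered functions, one for each source in the set $\{i,j\}$. Entries with different index sets are therefore orthogonal, and $G$ is block diagonal. The scalar blocks $E[U_{ii}^2]$ are positive because $E[k(s_i)U_{ii}]=E[k(s_i)S_{ii}]\neq 0$.

With $J_i=E[\varphi_i(s_i)^2]$, the block of $(U_{ij},U_{ji})$ is

$$\begin{bmatrix}J_i\sigma_j^2&1\\1&J_j\sigma_i^2\end{bmatrix}.$$

By (2.2) and the Cauchy–Schwarz inequality, $J_i\sigma_i^2\ge1$. Equality forces $r_i'=-t\,r_i/\sigma_i^2$, that is, a Gaussian source. Hence the determinant is positive. ∎

The second hypothesis says that the normalization fixes the scales to first order. For $k(t)=t^2-1$, it always holds, since integration by parts gives $E[k(s_i)S_{ii}]=-2$.

### C. Dependence on the Source Distribution

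The projection in Theorem 2 depends on $r$, as does the decomposition [1, (5.5)]. For example, if $m\ge3$ and $w$ is bounded, the admissible part of $s_1s_2w(s_3)$ is $E_r[w(s_3)]\,s_1s_2$.

We have also assumed and asserted nonsingularity only at the distribution where the covariance is evaluated. Condition [1, (3.11)] is worded for all distributions, but it has to be read pointwise, because no function satisfies it throughout the full class with $k(t)=t^2-1$.

To see this, take $r_1=\gamma$ standard Gaussian and $r_2=\gamma+h$, where $h\in N$ and $\int h=0$. Fix non-Gaussian densities for the other sources. For any estimating function $f$, the vector

$$E_r[f(S_{12}-S_{21})]=\int f\,(s_2\partial_1-s_1\partial_2)r\,d\boldsymbol{s}$$

is affine in $h$. It vanishes at $h=0$ by rotational symmetry, so it is linear in $h$. Since $h$ ranges over an infinite-dimensional space, the vector also vanishes for some small $h\ne0$. Then $K(f)$ is singular, although only one source is Gaussian.

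## VII. Conclusions

The theorem of Amari and Cardoso follows from the product form of the source model. Multilinearity in the source densities gives all the unbiased functions. Averaging and linear regression in one source preserve these functions, and a product of such operations separates the admissible part from the ancillary part at a given distribution. Admissibility and Fisher efficiency are then two applications of the Pythagorean identity (3.2).
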